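# Clustered Matrix Approximation with Nearly Optimal Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustered approximation of a block partitioned matrix has the form $\bar U\bar S\bar V^{\mathsf T}$, with $\bar U$ and $\bar V$ orthonormal and block diagonal. For a given partition, we compare squared Frobenius errors with that of the best such approximation having $k$ basis vectors per cluster. For any $\eta>0$, we give a deterministic algorithm that uses $K\ge k$ vectors per cluster and is within a factor $(1+\eta)\rho$ of this optimum, where
$$\rho=\min\Big\{\frac{2}{1+\sqrt{1-k^2/K^2}},\ 2-\frac1{k+1}\Big\}.$$
Thus $\lceil k/\sqrt\varepsilon\,\rceil$ vectors give the factor $1+\varepsilon$ for $\varepsilon\le1/2$, whereas truncated SVDs of the block rows need order $k/\varepsilon$. Without oversampling, the known factor 2 is improved for every $k$. A randomized version has the same guarantee in expectation. For fixed $k$ and $\eta$, its cost in exact arithmetic is linear in the numbers of nonzeros, rows, columns, and blocks. We also prove that the exponent $1/2$ cannot be lowered in polynomial time unless P = NP. Under the Unique Games Conjecture, $\rho-1$ is optimal up to a factor $O(\log^2(K/k))$ for large $K/k$, and without oversampling no factor $2-\delta$ is attainable for all $k$.

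**Key words.** clustered low rank approximation, relative error bounds, oversampling, probabilistic algorithms, convex relaxation, hardness of approximation

**AMS subject classifications.** 65F55, 15A23, 68W25, 68Q17

## 1. Introduction.

### 1.1. Motivation.

Suppose that clustering the rows and columns of $A\in\mathbb R^{m\times n}$ has produced an $r\times c$ partition into blocks $A_{ij}\in\mathbb R^{m_i\times n_j}$. Savas and Dhillon [17, 18] proposed approximations of the form
$$A\approx\bar U\bar S\bar V^{\mathsf T},\qquad \bar U=\operatorname{diag}(U_1,\dots,U_r),\quad \bar V=\operatorname{diag}(V_1,\dots,V_c),\tag{1.1}$$
with orthonormal $U_i$ and $V_j$. With $K$ vectors per cluster, (1.1) occupies $(m+n)K+rcK^2$ floating point numbers. We ask how large $K$ must be for an efficiently computed approximation to compete with the best one that has $k$ vectors per cluster.

The main probabilistic bound of [18] does not answer this question. It multiplies the squared SVD errors of the dense blocks by $1+k/(p-1)$, where $p$ is the oversampling parameter, and it adds the full squared norm of every sparse block. It can therefore be positive when $A$ is exactly of the form (1.1).

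The best published relative error bound that we know comes from truncated SVDs of whole block rows and block columns. Amsel et al. [1] show that these are within a factor 2 of the optimal squared error. Oversampling helps this method only slowly.

*Example* 1.1. Let $c=1$, $K\ge k$, and $\beta>1$, and let
$$A_{i1}=\begin{bmatrix}I_k&0\\0&\beta E_i\end{bmatrix},\qquad i=1,\dots,r,$$
where $E_i\in\mathbb R^{K\times rK}$ is the $i$th block row of $I_{rK}$. Keeping only the copies of $I_k$ uses $k$ vectors per cluster and leaves squared error $rK\beta^2$.

The rank-$K$ truncated SVD of $A_{i1}$ discards $I_k$. After this choice of $\bar U$, every $V_1$ with $K$ columns leaves squared error at least $rk+(r-1)K\beta^2$. The ratio of the two errors tends to $1+k/K$ as $r\to\infty$ and $\beta\to1$.

In the example, each block row drops the only directions that it shares with the others. The bases have to be chosen jointly. We show that doing so lowers the excess error from order $k/K$ to order $(k/K)^2$.

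| $K/k$ | 1 | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| Block row SVDs, in Example 1.1 | 2 | 1.667 | 1.5 | 1.25 | 1.1 |
| Upper bound on $\rho$, for every matrix | $2-\frac1{k+1}$ | 1.146 | 1.072 | 1.017 | 1.003 |

### 1.2. Contributions.

The paper makes three contributions. All concern the Frobenius norm and a given partition.

First, we compute an approximation whose squared error is within $(1+\eta)\rho$ of the optimum (Theorem 3.4). The factor does not depend on the number or sizes of the clusters, and the ranks may vary between clusters. The algorithm solves a convex relaxation by repeated blockwise eigendecompositions and uses the solution to weight the block rows.

Second, we combine this algorithm with Gaussian sketching (Theorem 3.6). The result is a counterpart of the Frobenius bound in [18, Thm. 3.5] in which the benchmark is the best clustered approximation and the excess error decays quadratically in the oversampling.

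Third, we prove that the quadratic rate is essentially the best possible in polynomial time unless P = NP (Theorem 4.3). Two sharper lower bounds are proved under the Unique Games Conjecture.

### 1.3. Outline.

Section 2 collects the known results that we use. Section 3 develops the algorithms and their error bounds, and section 4 proves the lower bounds. Related work is discussed in section 5, and section 6 concludes.

### 1.4. Notation.

We write $\|\cdot\|$ for the Frobenius norm and $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$. Block rows and block columns are denoted by $A_{i:}$ and $A_{:j}$, and $\operatorname{nnz}(A)$ is the number of nonzeros. The sum of the squared singular values of $M$ after the $k$th is $\operatorname{tail}_k(M)$. For symmetric $G$, the columns of $\operatorname{eig}_k(G)$ are orthonormal eigenvectors for the $k$ largest eigenvalues, or a full eigenbasis if $G$ has order less than $k$. Projectors are always orthogonal.

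Operation counts refer to exact arithmetic, with $O(d^3)$ operations charged for a symmetric eigendecomposition of order $d$. Hardness statements refer to rational inputs in the bit model.

## 2. Preliminaries.

### 2.1. Clustered approximations and known error bounds.

A *rank profile* is a list $\mathbf k=(k_1,\dots,k_r;k'_1,\dots,k'_c)$ of positive integers. Let $\mathcal C(\mathbf k)$ be the set of matrices (1.1) in which $U_i$ has at most $k_i$ columns and $V_j$ has at most $k'_j$ columns. Equivalently, $B\in\mathcal C(\mathbf k)$ if $\operatorname{rank}B_{i:}\le k_i$ and $\operatorname{rank}B_{:j}\le k'_j$ for all $i$ and $j$.

For fixed bases the best core is $\bar S=\bar U^{\mathsf T}A\bar V$, and enlarging a basis cannot increase the error. Hence
$$\operatorname{opt}_{\mathbf k}(A):=\min_{B\in\mathcal C(\mathbf k)}\|A-B\|^2=\min_{P,Q}\|A-PAQ\|^2=\min_{P,Q}\big(\|A\|^2-\|PAQ\|^2\big),\tag{2.1}$$
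where $P$ and $Q$ are block diagonal projectors whose blocks have ranks $\min(k_i,m_i)$ and $\min(k'_j,n_j)$. We write $\operatorname{opt}_k$ when all entries of $\mathbf k$ equal $k$.

The bound that we set out to improve is the following.

**Theorem 2.1** ([18, Thm. 3.5], Frobenius norm). *Let $\mathcal S$ be a set of blocks that meets every block row and block column. For $(i,j)\in\mathcal S$ choose $k_{ij}\ge1$ and $p_{ij}\ge2$ with $k_{ij}+p_{ij}\le\min(m_i,n_j)$. The output $\hat A$ of [18, Alg. 4] satisfies*
$$\big(\mathbb E\|A-\hat A\|\big)^2\le\sum_{(i,j)\in\mathcal S}\Big(1+\frac{k_{ij}}{p_{ij}-1}\Big)\operatorname{tail}_{k_{ij}}(A_{ij})+\sum_{(i,j)\notin\mathcal S}\|A_{ij}\|^2.\tag{2.2}$$

The factor 2 mentioned above comes from the next lemma.

**Lemma 2.2** (cf. [1, Thm. 3.2]). *Let $\Gamma=\sum_i\operatorname{tail}_{k_i}(A_{i:})+\sum_j\operatorname{tail}_{k'_j}(A_{:j})$. Then $\operatorname{opt}_{\mathbf k}(A)\le\Gamma\le2\operatorname{opt}_{\mathbf k}(A)$.*

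*Proof.* Take $P$ and $Q$ from the truncated SVDs of the block rows and block columns. Then $\|A-PAQ\|^2=\|(I-P)A\|^2+\|PA(I-Q)\|^2\le\Gamma$. By the Eckart–Young theorem, each of the two sums in $\Gamma$ is at most $\operatorname{opt}_{\mathbf k}(A)$. ∎

We also use Fan's principle [6]. Let $G$ be symmetric and $U=\operatorname{eig}_k(G)$. Then $UU^{\mathsf T}$ maximizes $\langle Z,G\rangle$ among projectors $Z$ of the same rank. If $G\succeq0$, it maximizes $\langle Z,G\rangle$ among all $Z$ with $0\preceq Z\preceq I$ and $\operatorname{tr}Z\le k$.

### 2.2. Gaussian matrices.

Let $\Omega$ be a $d\times s$ standard Gaussian matrix, and let $E$ and $M$ be fixed. Then
$$\mathbb E\|E\Omega M\|^2=\|E\|^2\|M\|^2,\qquad\text{and}\qquad\mathbb E\|\Omega^\dagger\|^2=\frac d{s-d-1}\quad\text{if }s\ge d+2.\tag{2.3}$$
The second identity is the trace of the mean of an inverse Wishart matrix; see [8, Props. 10.1 and 10.2].

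### 2.3. Projection games.

A *projection game* consists of a bipartite multigraph with rational edge weights $\omega_e\ge0$ summing to one, label sets $\Sigma$ and $\Sigma'$ for its left and right vertices, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* of the game, denoted by val, is the largest total weight of edges satisfied by one labeling.

**Theorem 2.3** (Minzer and Zheng [13]). *For every $\xi>0$ and every sufficiently large power of two $q$, it is NP-hard to distinguish $\operatorname{val}\ge1/2$ from $\operatorname{val}\le q^{-(1-\xi)}$ for projection games with $|\Sigma|,|\Sigma'|\le q$.*

The Unique Games Conjecture (UGC) [9] states that for all $\xi,\xi'>0$ there is a $q$ such that it is NP-hard to distinguish $\operatorname{val}\ge1-\xi$ from $\operatorname{val}\le\xi'$ when $|\Sigma|=|\Sigma'|=q$ and every $\pi_e$ is a bijection. A proof has recently been announced [14]. We keep the UGC as an explicit hypothesis wherever we use it.

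**Theorem 2.4** (Khot, Kindler, Mossel, and O'Donnell [10]; see [11, sec. 1]). *Assume the UGC. There are constants $C_1,C_2>0$ such that, for all large $q$, it is NP-hard to distinguish $\operatorname{val}\ge C_2/\log q$ from $\operatorname{val}\le C_1/q$ for projection games with $|\Sigma|=|\Sigma'|=q$.*

The cited result concerns systems of equations $x_u-x_v=b \pmod q$. To obtain a bipartite game, give each variable a left copy and a right copy. This does not lower the value. It raises the value by at most a factor 4, as one sees by letting each variable choose one of its two labels at random.

## 3. Nearly optimal clustered approximations.

Throughout this section $\mathbf k$ is the target profile and $k$ is its largest entry. The output profile $\mathbf K=(K_1,\dots,K_r;K'_1,\dots,K'_c)$ satisfies $\mathbf K\ge\mathbf k$ entrywise, and $0<\eta\le1$. We put
$$\theta=\max_{i,j}\Big\{\frac{k_i}{K_i},\frac{k'_j}{K'_j}\Big\},\qquad\rho_0=2-\frac1{k+1},\qquad\rho_1=\frac2{1+\sqrt{1-\theta^2}},\qquad\rho=\min(\rho_0,\rho_1).\tag{3.1}$$

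### 3.1. A convex relaxation.

We replace the projectors in (2.1) by symmetric matrices $X$ and $Y$ with eigenvalues in $[0,1]$. Let $x_a,u_a$ and $y_b,v_b$ be their eigenvalues and orthonormal eigenvectors, and let $\alpha_{ab}=u_a^{\mathsf T}Av_b$. For $\lambda\in\{0,1\}$ define
$$\Phi(X,Y)=\sum_{a,b}\phi(x_a,y_b)\,\alpha_{ab}^2,\qquad\phi(x,y)=1-\frac{x+y}2+\frac{(x-y)^2}{2\mu(x,y)},\tag{3.2}$$
where $\mu(x,y)=\lambda(x+y)+1-\lambda$. Here and below, a fraction with denominator $\mu=0$ is read as zero.

The choice of $\lambda$ will lead to the factor $\rho_\lambda$. For $\lambda=1$ we have $\phi=1-2xy/(x+y)$. A pair of directions then earns the harmonic mean of its two weights, so it earns little unless both are selected.

To minimize $\Phi$, introduce an $m\times n$ matrix $T$ and set
$$\mathcal M_{X,Y}(T)=\lambda(XT+TY)+(1-\lambda)T,$$
$$F(X,Y;T)=\|A\|^2-\tfrac12\langle A,XA+AY\rangle+\langle T,XA-AY\rangle-\tfrac12\langle T,\mathcal M_{X,Y}(T)\rangle.\tag{3.3}$$
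The operator $\mathcal M_{X,Y}$ is self-adjoint with eigenvalues $\mu(x_a,y_b)\in[0,2]$. Hence $F$ is concave in $T$. It is also affine in $(X,Y)$.

**Lemma 3.1.** *We have $F(X,Y;0)\ge0$ and $\max_TF(X,Y;T)=\Phi(X,Y)$. The maximum is attained at a matrix $T^*$ with $\|T^*\|^2\le\Phi(X,Y)$. For projectors $P$ and $Q$ we have $\Phi(P,Q)=\|A-PAQ\|^2$.*

*Proof.* With $t_{ab}=u_a^{\mathsf T}Tv_b$,
$$F(X,Y;T)=\sum_{a,b}\Big[\Big(1-\frac{x_a+y_b}2\Big)\alpha_{ab}^2+(x_a-y_b)\alpha_{ab}t_{ab}-\frac{\mu(x_a,y_b)}2t_{ab}^2\Big].$$
This is nonnegative at $T=0$. Each term is maximized by $t_{ab}=(x_a-y_b)\alpha_{ab}/\mu(x_a,y_b)$, and the resulting sum is (3.2).

For the bound on $T^*$ it suffices to show that $(x-y)^2/\mu^2\le\phi$. If $\lambda=0$, this follows from $2-x-y\ge|x-y|\ge(x-y)^2$. If $\lambda=1$ and $x+y>0$, then
$$\phi=\frac{x+y-2xy}{x+y}\ge\frac{|x-y|}{x+y}\ge\frac{(x-y)^2}{(x+y)^2}.$$
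Finally, $\phi(x,y)=1-xy$ when $x,y\in\{0,1\}$, which gives the last claim. ∎

### 3.2. Deterministic clustered approximation.

#### 3.2.1. Algorithm.

Collecting the terms of (3.3) that contain $X$ or $Y$ gives
$$F(X,Y;T)=\|A\|^2-\tfrac{1-\lambda}2\|T\|^2-\tfrac12\langle X,G(T)\rangle-\tfrac12\langle Y,H(T)\rangle,\tag{3.4}$$
where
$$G(T)=AA^{\mathsf T}-AT^{\mathsf T}-TA^{\mathsf T}+\lambda TT^{\mathsf T},\qquad H(T)=A^{\mathsf T}A+A^{\mathsf T}T+T^{\mathsf T}A+\lambda T^{\mathsf T}T.$$
For fixed $T$, the best projectors can therefore be found one cluster at a time. Algorithm 1 alternates this step with a gradient step in $T$. Only the diagonal blocks of $G$ and $H$ are formed.

---

**Algorithm 1** Weights for the clusters.

**Input:** $A$, $\mathbf k$, $\lambda$, $\eta$.

**Output:** Block diagonal matrices $X$ and $Y$.

1. Set $D=\sqrt{2\Gamma}$ with $\Gamma$ from Lemma 2.2. Set $N=\lceil400/\eta^2\rceil$ and $T_1=0$.
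2. For $t=1,\dots,N$:
   - Let $P_t$ and $Q_t$ be the block diagonal projectors onto the ranges of $\operatorname{eig}_{k_i}(G(T_t)_{ii})$ and $\operatorname{eig}_{k'_j}(H(T_t)_{jj})$.
   - Compute $\Delta_t=P_tA-AQ_t-\mathcal M_{P_t,Q_t}(T_t)$.
   - Let $T_{t+1}$ be the point of the ball $\{\|T\|\le D\}$ nearest to $T_t+\Delta_t/(5\sqrt N)$.
3. Return $X=N^{-1}\sum_tP_t$ and $Y=N^{-1}\sum_tQ_t$.

---

To turn the weights into bases, we apply a scalar function to their eigenvalues. Define
$$g(x)=\min\{1,\max\{0,\ell(x)\}\},\qquad\ell(x)=\begin{cases}\dfrac{2k+1}{2k}\,x-\dfrac1{2k+2},&\lambda=0,\\[2mm]x/\theta,&\lambda=1.\end{cases}\tag{3.5}$$

---

**Algorithm 2** Weighted clustered matrix approximation.

**Input:** $A$, $\mathbf k$, $\mathbf K$, $\eta$.

**Output:** The factors of $\hat A=\bar U\bar S\bar V^{\mathsf T}\in\mathcal C(\mathbf K)$.

1. Choose $\lambda$ with $\rho_\lambda=\rho$, and compute $X$ and $Y$ by Algorithm 1.
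2. Compute $U_i=\operatorname{eig}_{K_i}\big(A_{i:}\,g(Y)\,A_{i:}^{\mathsf T}\big)$ for $i=1,\dots,r$.
3. Compute $V_j=\operatorname{eig}_{K'_j}\big(A_{:j}^{\mathsf T}\bar U\bar U^{\mathsf T}A_{:j}\big)$ for $j=1,\dots,c$.
4. Compute $S_{ij}=U_i^{\mathsf T}A_{ij}V_j$ for all $i$ and $j$.

---

#### 3.2.2. Analysis and error bounds.

We first show that Algorithm 1 reaches a relative accuracy $\eta$, however small $\operatorname{opt}_{\mathbf k}(A)$ is compared with $\|A\|^2$.

**Lemma 3.2.** *The matrices $X$ and $Y$ returned by Algorithm 1 have eigenvalues in $[0,1]$. They satisfy $\operatorname{tr}X_{ii}\le k_i$, $\operatorname{tr}Y_{jj}\le k'_j$, and*
$$\Phi(X,Y)\le(1+\eta)\operatorname{opt}_{\mathbf k}(A).$$

*Proof.* The statements on eigenvalues and traces hold because $X$ and $Y$ are averages of projectors. Abbreviate $\operatorname{opt}=\operatorname{opt}_{\mathbf k}(A)$. By Lemma 2.2,
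$$2\operatorname{opt}\le D^2\le4\operatorname{opt}.\tag{3.6}$$
If $D=0$, then $T_t=0$ and $P_tA=A=AQ_t$ for all $t$. In that case $XA=A=AY$, and (3.3) gives $\Phi(X,Y)=0$. Assume from now on that $D>0$.

Let $P^*,Q^*$ attain the minimum in (2.1). By (3.4), Fan's principle, and Lemma 3.1,
$$F(P_t,Q_t;T_t)\le F(P^*,Q^*;T_t)\le\Phi(P^*,Q^*)=\operatorname{opt}.\tag{3.7}$$

Next we bound $\Delta_t$, which is the gradient of $F(P_t,Q_t;\cdot)$ at $T_t$. Drop the index $t$ and put $E=PA-AQ=PA(I-Q)-(I-P)AQ$. The last two terms are orthogonal, so
$$\|E\|^2\le\|A(I-Q)\|^2+\|(I-P)A\|^2=2F(P,Q;0).$$
Together with (3.3) and (3.7), this gives
$$\operatorname{opt}\ge\tfrac12\|E\|^2+\langle T,E\rangle-\|T\|^2=\tfrac12\|E+T\|^2-\tfrac32\|T\|^2.$$
Hence $\|E+T\|^2\le2\operatorname{opt}+3D^2\le4D^2$, and
$$\|\Delta_t\|\le\|E+T\|+\|T+\mathcal M_{P,Q}(T)\|\le2D+3D=5D.$$

We now apply the gradient ascent estimate of [21]. Let $\|T\|\le D$ and $h=1/(5\sqrt N)$. Projection onto the ball does not increase the distance to $T$, so
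$$\|T_{t+1}-T\|^2\le\|T_t-T\|^2-2h\langle\Delta_t,T-T_t\rangle+25h^2D^2.$$
Summing over $t$ yields $\sum_t\langle\Delta_t,T-T_t\rangle\le5D^2\sqrt N$. Since $F$ is affine in $(X,Y)$ and concave in $T$, it follows from (3.6) and (3.7) that
$$F(X,Y;T)=\frac1N\sum_tF(P_t,Q_t;T)\le\operatorname{opt}+\frac{5D^2}{\sqrt N}\le(1+\eta)\operatorname{opt}\le D^2.\tag{3.8}$$

It remains to check that the maximizer $T^*$ of Lemma 3.1 lies in the ball. If it does not, put $\beta=D/\|T^*\|<1$. Concavity and $F(X,Y;0)\ge0$ give
$$F(X,Y;\beta T^*)\ge\beta\,\Phi(X,Y)\ge\beta\|T^*\|^2=D\|T^*\|>D^2,$$
contrary to (3.8). So (3.8) applies to $T=T^*$. ∎

The constants in (3.1) come from a scalar inequality.

**Lemma 3.3.** *For $\lambda\in\{0,1\}$, the function $g$ in (3.5) has the following properties.*

(a) *$1-g(x)g(y)\le\rho_\lambda\,\phi(x,y)$ for all $x,y\in[0,1]$.*

(b) *If $x_a\in[0,1]$ and $\sum_ax_a\le k_i$, then $\sum_ag(x_a)\le K_i$. The same holds with $k'_j$ and $K'_j$.*

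*Proof.* Put $f=1-\rho_\lambda\phi$, so that $f\le1$. We will show that, for all $x,y\in[0,1]$,
$$f(x,y)\le\ell(x)\ell(y)\qquad\text{and}\qquad f(x,y)\le\ell(y).\tag{3.9}$$
By symmetry we then also have $f\le\ell(x)$, and (a) follows. Indeed, if $\ell(x)\le0$ or $\ell(y)\le0$, then $f\le0=g(x)g(y)$. Otherwise $g(x)g(y)$ is one of the numbers $\ell(x)\ell(y)$, $\ell(x)$, $\ell(y)$, and $1$.

*The case $\lambda=1$.* Write $\gamma=1/\theta=\cosh u$ with $u\ge0$, and let $\tau=e^{-u}$. Then $\rho_1=1+\tau^2=2\gamma\tau$, so
$$f=2\gamma\tau\,\frac{2xy}{x+y}-\tau^2\le2\gamma\tau\sqrt{xy}-\tau^2\le\gamma^2xy.$$
This is the first inequality in (3.9).

The harmonic mean increases with $x$, so it suffices to prove the second inequality at $x=1$. There it reads $(\gamma y+\tau^2)(1+y)\ge4\gamma\tau y$. Because $\gamma y^2+\tau^2\ge2\sqrt\gamma\,\tau y$, the left side is at least $(\sqrt\gamma+\tau)^2y$. We therefore need $\sqrt\gamma+\tau\ge2\sqrt{\gamma\tau}$. After division by $\tau\sqrt\gamma$, this becomes $(\tau^{-1/2}-1)^2\ge1-\gamma^{-1/2}$, which holds because
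$$(e^{u/2}-1)^2\ge\frac{u^2}4\ge\frac12\ln\cosh u\ge1-(\cosh u)^{-1/2}.$$
Part (b) follows from $g(x)\le x/\theta$.

*The case $\lambda=0$.* Put $x_0=k/(k+1)$ and $\sigma=(2k+1)/(2k)$. Then $\rho_0=1+x_0=2\sigma x_0$ and $\ell(x)=x_0+\sigma(x-x_0)$. For $z=(x+y)/2$ we have
$$\ell(z)^2\ge2x_0\ell(z)-x_0^2=1-\rho_0(1-z).$$
Since $\sigma^2/4\le9/16<\rho_0/2$, we obtain
$$\ell(x)\ell(y)=\ell(z)^2-\frac{\sigma^2}4(x-y)^2\ge f.$$

For the second inequality in (3.9), use $(x-y)^2\ge(x-y)/k-1/(4k^2)$ to get
$$2\phi\ge\Big(1-\frac1k\Big)(1-x)+\Big(1+\frac1k\Big)(1-y)-\frac1{4k^2}\ge\Big(1+\frac1k\Big)(1-y)-\frac1{4k^2}.$$
We have $\rho_0(1+1/k)=2\sigma$ and $\rho_0/(8k^2)\le1/(2k(k+1))=\ell(1)-1$. Hence $f\le\ell(1)-\sigma(1-y)=\ell(y)$.

Part (b) is clear if at most $k_i$ of the numbers $g(x_a)$ are positive. Otherwise, summing $g(x_a)\le\ell(x_a)$ over the positive terms gives
$$\sum_ag(x_a)\le\sigma k_i-\frac{k_i+1}{2k+2}=k_i+\frac12\Big(\frac{k_i}k-\frac{k_i+1}{k+1}\Big)\le k_i,$$
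because $k_i\le k$. ∎

We can now state the first main theorem.

**Theorem 3.4.** *Let $A$ be a real matrix with an $r\times c$ block partition. Let $\mathbf K\ge\mathbf k$ and $0<\eta\le1$, and define $\rho$ by (3.1). Algorithm 2 returns $\hat A\in\mathcal C(\mathbf K)$ with*
$$\|A-\hat A\|^2\le(1+\eta)\,\rho\,\operatorname{opt}_{\mathbf k}(A).$$
*If all $m_i,n_j\le d$, it uses $O(rc\,d^3\eta^{-2})$ operations.*

*Proof.* We display the whole estimate and then justify each line.
$$\begin{aligned}\|A-\hat A\|^2&=\|A\|^2-\langle\bar V\bar V^{\mathsf T},A^{\mathsf T}\bar U\bar U^{\mathsf T}A\rangle\\&\le\|A\|^2-\langle g(Y),A^{\mathsf T}\bar U\bar U^{\mathsf T}A\rangle=\|A\|^2-\langle\bar U\bar U^{\mathsf T},A\,g(Y)A^{\mathsf T}\rangle&&(3.10)\\&\le\|A\|^2-\langle g(X),A\,g(Y)A^{\mathsf T}\rangle=\sum_{a,b}\big(1-g(x_a)g(y_b)\big)\alpha_{ab}^2&&(3.11)\\&\le\rho\,\Phi(X,Y)\le(1+\eta)\,\rho\,\operatorname{opt}_{\mathbf k}(A).&&(3.12)\end{aligned}$$

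1. The matrix $g(Y)$ is block diagonal with eigenvalues in $[0,1]$. By Lemma 3.3(b), its $j$th block has trace at most $K'_j$. So (3.10) is Fan's principle, applied in each block to the choice in step 3.
2. The same argument, applied to $g(X)$ and step 2, gives the inequality in (3.11). The equality follows by expanding in the eigenvectors of $X$ and $Y$.
3. The two inequalities in (3.12) are Lemma 3.3(a) and Lemma 3.2.

The initialization, each of the $N$ iterations, and the final steps all take $O(rc)$ products and $O(r+c)$ eigendecompositions of matrices of order at most $d$. This gives the operation count. ∎

### 3.3. Randomized clustered approximation.

#### 3.3.1. Algorithm.

When $A$ is large and sparse, we first compress every block to a size that depends only on $k$ and $\eta$. Algorithm 2 is then applied to the compressed matrix.

---

**Algorithm 3** Randomized weighted clustered matrix approximation.

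**Input:** $A$, $\mathbf k$, $\mathbf K$, $\eta$.

**Output:** The factors of $\hat A\in\mathcal C(\mathbf K)$.

1. Set $s=k+1+\lceil k/\eta\rceil$. Draw independent standard Gaussian matrices $\Omega\in\mathbb R^{n\times s}$ and $\Psi\in\mathbb R^{m\times s}$.
2. Let $\tilde U_i$ and $\tilde V_j$ be the orthonormal factors in thin QR factorizations of $A_{i:}\Omega$ and $A_{:j}^{\mathsf T}\Psi$. Set $\tilde U=\operatorname{diag}(\tilde U_1,\dots,\tilde U_r)$ and $\tilde V=\operatorname{diag}(\tilde V_1,\dots,\tilde V_c)$.
3. Form $C=\tilde U^{\mathsf T}A\tilde V$ and apply Algorithm 2 to it, obtaining $\hat C=\bar U\bar S\bar V^{\mathsf T}$.
4. Return the factors of $\hat A=(\tilde U\bar U)\,\bar S\,(\tilde V\bar V)^{\mathsf T}$.

---

#### 3.3.2. Analysis and error bounds.

The following lemma is the usual sketched regression argument [8, 16]. We record that it preserves the rank constraints on both sides.

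**Lemma 3.5.** *Let $B\in\mathcal C(\mathbf k)$ be fixed, and let $\Omega$ be as in Algorithm 3. There is a random $B'\in\mathcal C(\mathbf k)$ whose row space lies in that of $B$, such that $\operatorname{range}(B'_{i:})\subseteq\operatorname{range}(A_{i:}\Omega)$ for all $i$ and*
$$\mathbb E\|A-B'\|^2\le(1+\eta)\|A-B\|^2.$$

*Proof.* Fix $i$. If $B_{i:}=0$, put $B'_{i:}=0$. Otherwise let $W$ be an orthonormal basis of the row space of $B_{i:}$, with $d\le k_i$ columns, and put
$$B'_{i:}=A_{i:}\Omega\,(W^{\mathsf T}\Omega)^\dagger W^{\mathsf T}.$$
This block row has rank at most $k_i$ and the required range. Its rows lie in the row space of $B$. Thus $B'=MB$ for some matrix $M$, and $\operatorname{rank}B'_{:j}\le k'_j$ for all $j$.

Let $E=A_{i:}(I-WW^{\mathsf T})$, so that $\|E\|\le\|A_{i:}-B_{i:}\|$. Almost surely $W^{\mathsf T}\Omega$ has full row rank, and then
$$A_{i:}-B'_{i:}=E-E\Omega(W^{\mathsf T}\Omega)^\dagger W^{\mathsf T}.$$
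Since $EW=0$, the two terms on the right are orthogonal, and $E\Omega$ is independent of $W^{\mathsf T}\Omega$. By (2.3),
$$\mathbb E\|A_{i:}-B'_{i:}\|^2=\Big(1+\frac d{s-d-1}\Big)\|E\|^2\le(1+\eta)\|A_{i:}-B_{i:}\|^2.$$
Summing over $i$ completes the proof. ∎

**Theorem 3.6.** *Under the assumptions of Theorem 3.4, Algorithm 3 returns $\hat A\in\mathcal C(\mathbf K)$ with*
$$\mathbb E\|A-\hat A\|^2\le(1+\eta)^3\rho\,\operatorname{opt}_{\mathbf k}(A).\tag{3.13}$$
*It uses $O\big((\operatorname{nnz}(A)+m+n)s^2+rc\,s^3\eta^{-2}\big)$ operations, where $s=O(k/\eta)$.*

*Proof.* Apply Lemma 3.5 to an optimal $B$ to get $B'$. Condition on $\Omega$, and apply the lemma again to the transposes of $A$ and $B'$, with $\Psi$ in place of $\Omega$. This gives $B''\in\mathcal C(\mathbf k)$ with
$$\mathbb E\|A-B''\|^2\le(1+\eta)^2\operatorname{opt}_{\mathbf k}(A).$$
The row space of $B''$ lies in $\operatorname{range}(\tilde V)$. Its column space lies in that of $B'$, and hence in $\operatorname{range}(\tilde U)$. So $B''=\tilde UC''\tilde V^{\mathsf T}$, where $C''=\tilde U^{\mathsf T}B''\tilde V$ has rank profile at most $\mathbf k$.

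By the Pythagorean theorem and Theorem 3.4,
$$\begin{aligned}\|A-\hat A\|^2&=\|A-\tilde UC\tilde V^{\mathsf T}\|^2+\|C-\hat C\|^2\\&\le(1+\eta)\rho\,\big(\|A-\tilde UC\tilde V^{\mathsf T}\|^2+\|C-C''\|^2\big)=(1+\eta)\rho\,\|A-B''\|^2.\end{aligned}$$
Taking expectations proves (3.13).

Steps 1, 2, and 4 cost $O(\operatorname{nnz}(A)s+(m+n)s^2)$. Each nonzero of $A$ contributes a rank-one update to one block of $C$, at cost $O(s^2)$. The blocks of $C$ have order at most $s$, so Theorem 3.4 accounts for the remaining term. ∎

**Corollary 3.7.** *Let $0<\varepsilon\le1/2$ and $\eta=\varepsilon/8$. Take $K_i=\lceil k_i/\sqrt\varepsilon\,\rceil$ and $K'_j=\lceil k'_j/\sqrt\varepsilon\,\rceil$. Then the squared error of Algorithm 2 and the expected squared error of Algorithm 3 are at most $(1+\varepsilon)\operatorname{opt}_{\mathbf k}(A)$.*

*Proof.* We have $\theta^2\le\varepsilon\le1/2$, so $\rho_1-1=\theta^2/(1+\sqrt{1-\theta^2})^2\le0.35\varepsilon$. Also $(1+\eta)^3\le1+0.4\varepsilon$, and $(1+0.35\varepsilon)(1+0.4\varepsilon)\le1+\varepsilon$. ∎

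*Remark* 3.8. To compare with Theorem 2.1, let $k_i$ and $K_i$ be the sums of $k_{ij}$ and of $k_{ij}+p_{ij}$ over the blocks of $\mathcal S$ in block row $i$. Define $k'_j$ and $K'_j$ in the same way. The output of [18, Alg. 4] then lies in $\mathcal C(\mathbf K)$, as does ours. Moreover,
$$\rho\le1+\max_{(i,j)\in\mathcal S}\Big(\frac{k_{ij}}{k_{ij}+p_{ij}}\Big)^2,\qquad\operatorname{opt}_{\mathbf k}(A)\le\sum_{(i,j)\in\mathcal S}\operatorname{tail}_{k_{ij}}(A_{ij})+\sum_{(i,j)\notin\mathcal S}\|A_{ij}\|^2.$$
The second inequality follows by truncating the blocks in $\mathcal S$ and setting the others to zero. Its left side can vanish while its right side is positive.

The bound (2.2) has coefficient one on the sparse blocks, so it is smaller than (3.13) for some matrices. Running both algorithms and keeping the result with the larger $\|\bar S\|$ satisfies both bounds.

*Remark* 3.9. In the uniform block low rank formats of [1, 15], a prescribed set of blocks is stored exactly. Let $A^0$ be $A$ with those blocks set to zero. For given bases, the least squared error in such a format is $\|A^0-PA^0Q\|^2$. Our theorems, applied to $A^0$, thus replace the factor 2 by $(1+\eta)\rho$ for these formats too, provided that the entries of $A$ are available.

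## 4. Lower bounds and discussion.

In this section all target ranks equal $k$ and all output ranks equal $K\ge k$. Let $\operatorname{Gap}(k,K,R)$ be the following problem: given a rational block partitioned matrix $A$ and a rational $\kappa>0$, distinguish
$$\operatorname{opt}_k(A)\le\kappa\qquad\text{from}\qquad\operatorname{opt}_K(A)>R\kappa.$$
Any algorithm with output rank $K$ and squared error at most $R\operatorname{opt}_k(A)$ solves this problem.

### 4.1. Reduction to coordinate subspaces.

Let $W=[w_{ab}]$ be a nonnegative block partitioned matrix, and let $|W|$ be the sum of its entries. Define
$$\nu_K(W)=\max\sum_{a,b}w_{ab}x_ay_b,$$
where $x$ and $y$ have entries in $[0,1]$ that sum to at most $K$ within each cluster. The objective is bilinear and the constraint polytopes have integral vertices, so the maximum is attained at zero-one vectors. We construct a matrix for which arbitrary subspaces do almost no better than these selections of coordinates.

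**Lemma 4.1.** *Let $W$ be rational, with blocks of size at most $d\times d$, and let $0<\zeta<1$. In time polynomial in the size of $W$, in $|W|$, and in $1/\zeta$, one can construct a rational block partitioned matrix $A$ such that*
$$\big|\operatorname{opt}_K(A)-\big(|W|-\nu_K(W)\big)\big|\le\zeta\qquad\text{for every }K.$$

*Proof.* Choose rationals $f_{ab}\ge0$ with $f_{ab}^2\le w_{ab}$ and $\sum(w_{ab}-f_{ab}^2)\le\zeta/2$. Let $M\ge2$ be the least power of two with $M\ge d^2$ and $\sqrt M\ge2d^2|W|/\zeta$. Let $\mathbb F$ be the field with $M$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Within each block of $W$, assign distinct elements $z_{ab}\in\mathbb F$ to the positions $(a,b)$.

The matrix $A$ has a block row $(i,s)$ for each block row $i$ of $W$ and each $s\in\mathbb F$. It has block columns $(j,t)$ in the same way. Block $((i,s),(j,t))$ has the shape of $W_{ij}$, with entries
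$$f_{ab}\,\chi(z_{ab}\,st)/M.$$
Thus $\|A\|^2=\sum f_{ab}^2$.

Let $P$ and $Q$ be block diagonal projectors with blocks $P^{is}$ and $Q^{jt}$ of rank at most $K$. Then
$$\|PAQ\|^2=\sum_{i,j}\ \sum_{(a,b),(a',b')}\frac{f_{ab}f_{a'b'}}{M^2}\sum_{s,t}P^{is}_{aa'}\,Q^{jt}_{bb'}\,\chi\big((z_{ab}+z_{a'b'})st\big),$$
where both positions range over $W_{ij}$.

If $(a,b)\ne(a',b')$, then $z=z_{ab}+z_{a'b'}\ne0$. The matrix $[\chi(zst)]_{s,t}$ then has orthogonal rows and spectral norm $\sqrt M$. Entries of projectors have modulus at most one, so the inner sum has modulus at most $M^{3/2}$. These terms together have modulus at most
$$M^{-1/2}\sum_{i,j}\Big(\sum_{(a,b)}f_{ab}\Big)^2\le M^{-1/2}d^2|W|\le\zeta/2.$$

The terms with $(a,b)=(a',b')$ sum to $\sum f_{ab}^2x_ay_b$, where $x_a=M^{-1}\sum_sP^{is}_{aa}$ and $y_b=M^{-1}\sum_tQ^{jt}_{bb}$. These vectors are feasible for $\nu_K(W)$, and
$$\Big|\,\|A-PAQ\|^2-\sum_{a,b}w_{ab}(1-x_ay_b)\Big|\le\zeta.$$
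Conversely, every feasible pair of zero-one vectors arises from coordinate projectors. Minimizing over $P$ and $Q$ proves the lemma. ∎

### 4.2. Hardness of approximation.

**Lemma 4.2.** *Let $\alpha\in(0,1]$ be rational. Suppose that it is NP-hard to distinguish $\operatorname{val}\ge\alpha$ from $\operatorname{val}\le\beta$ for projection games with $|\Sigma|,|\Sigma'|\le q$. If $2(K/k)^2\beta\le\alpha$, then $\operatorname{Gap}(k,K,1+\alpha/(4q))$ is NP-hard.*

*Proof.* Given a game, let $W$ have a block row for each left vertex and a block column for each right vertex. Each block row or column contains $k$ copies of every label. The entry joining a copy of label $a$ at $u$ to a copy of label $b$ at $v$ is
$$k^{-2}\sum\{\omega_e:\ e=(u,v),\ \pi_e(a)=b\}.$$
Then $|W|=|\Sigma|$, which lies between $1$ and $q$. Selecting all copies of the labels in an optimal labeling shows that $\nu_k(W)\ge\operatorname{val}$.

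Now let $x$ and $y$ be feasible for $\nu_K(W)$. At each vertex, sum the entries over the copies of each label and divide by $K$. The resulting numbers sum to at most one, so they can be increased to a probability distribution on the labels. Drawing labels independently from these distributions shows that $\nu_K(W)\le(K/k)^2\operatorname{val}$.

Apply Lemma 4.1 with $\zeta=\alpha/8$, and put $\kappa=|W|-7\alpha/8$, so that $0<\kappa<q$. If $\operatorname{val}\ge\alpha$, then $\operatorname{opt}_k(A)\le\kappa$. If $\operatorname{val}\le\beta$, then
$$\operatorname{opt}_K(A)\ge|W|-\frac{5\alpha}8=\kappa+\frac\alpha4>\Big(1+\frac\alpha{4q}\Big)\kappa.\qquad∎$$

**Theorem 4.3.** *Write $\gamma=K/k$.*

(i) *For every $\delta>0$ there is a $\gamma_0$ such that $\operatorname{Gap}(k,K,1+\gamma^{-2-\delta})$ is NP-hard for all fixed $k\ge1$ and $K\ge\gamma_0k$.*

(ii) *Assume the UGC. There are constants $C_0,\gamma_0>0$ such that $\operatorname{Gap}(k,K,1+C_0(\gamma\log\gamma)^{-2})$ is NP-hard for all fixed $k\ge1$ and $K\ge\gamma_0k$.*

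(iii) *Assume the UGC. For every $\delta\in(0,1)$ and every integer $p\ge0$, there is a $k$ such that $\operatorname{Gap}(k,k+p,2-\delta)$ is NP-hard.*

*Proof.* (i) Choose $\xi\in(0,1)$ with $2/(1-\xi)<2+\delta$. Let $q$ be the least power of two with $q^{1-\xi}\ge4\gamma^2$. For large $\gamma$, Theorem 2.3 and Lemma 4.2 apply with $\alpha=1/2$ and give the factor $1+1/(8q)$. Also
$$8q\le16(4\gamma^2)^{1/(1-\xi)}\le\gamma^{2+\delta}$$
for large $\gamma$.

(ii) Use Theorem 2.4 with $q=\lceil C\gamma^2\log\gamma\rceil$ and $\beta=C_1/q$. Take a rational $\alpha$ between $C_2/(2\log q)$ and $C_2/\log q$. If the constant $C$ and the ratio $\gamma$ are large enough, then $2\gamma^2\beta\le\alpha$. Lemma 4.2 applies, and $\alpha/(4q)\ge C_0(\gamma\log\gamma)^{-2}$ for a suitable $C_0$.

(iii) Choose a rational $\xi\in(0,\delta/8]$ and an integer $h\ge1$ with $p\le\xi h$. By the UGC, for some $q\ge2$ it is NP-hard to distinguish $\operatorname{val}\ge1-\xi$ from $\operatorname{val}\le\xi/h$ for games with bijective constraints on $q$ labels. Put $k=(q-1)h$ and $K=k+p$.

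Build $W$ with $h$ copies of each label at each vertex. For each edge $e=(u,v)$, each label $a$, and each $\iota\in\{1,\dots,h\}$, add $\omega_e/h$ to the entry joining copy $\iota$ of $a$ at $u$ to copy $\iota$ of $\pi_e(a)$ at $v$.

Suppose that $\operatorname{val}\ge1-\xi$. At each vertex, select everything except the copies of its label in an optimal labeling. A satisfied edge loses weight $\omega_e$, and any other edge loses $2\omega_e$. Hence $|W|-\nu_k(W)\le1+\xi$.

Suppose that $\operatorname{val}\le\xi/h$, and let $x,y$ attain $\nu_K(W)$. Increasing entries if necessary, we may assume that $\bar x=1-x$ and $\bar y=1-y$ sum to exactly $h-p$ at each vertex. Let $\bar x_{u}(a)$ and $\bar y_{v}(b)$ be their sums over the copies of a label. Since $1-xy=\bar x+\bar y-\bar x\bar y$ and each $\pi_e$ is a bijection,
$$|W|-\nu_K(W)\ge\frac{2(h-p)}h-\frac1h\sum_{e=(u,v)}\omega_e\sum_a\bar x_u(a)\,\bar y_v(\pi_e(a)).$$
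By the random labeling argument in Lemma 4.2, the double sum is at most $h^2\operatorname{val}$. Hence $|W|-\nu_K(W)\ge2-3\xi$.

Apply Lemma 4.1 with $\zeta=\xi$, and put $\kappa=1+2\xi$. In the first case $\operatorname{opt}_k(A)\le\kappa$. In the second case $\operatorname{opt}_K(A)\ge2-4\xi>(2-8\xi)\kappa\ge(2-\delta)\kappa$. ∎

### 4.3. Sharpness of the bounds.

Part (i) shows that the exponent in Corollary 3.7 is optimal. Suppose that rank $O(k\varepsilon^{-a})$ sufficed in polynomial time for some $a<1/2$. Choose $\delta>0$ with $a(2+\delta)<1$, and set $\varepsilon=\gamma^{-2-\delta}$. For a large integer $\gamma$ the output rank is at most $\gamma k$, so the algorithm solves an NP-hard problem.

Since $\rho-1\le\gamma^{-2}$, part (ii) leaves a gap of only $O(\log^2\gamma)$ in the excess error. Part (iii) shows that, under the UGC, the saving in $\rho_0$ over the factor 2 must tend to zero along some sequence of ranks.

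The constants $\rho_0$ and $\rho_1$ are also the best possible for the relaxation (3.2). Apply Lemma 4.1 to a single $d\times d$ block with entries $1/d^2$, where $d>K$, and take $f_{ab}=1/d$. Then $\|A\|=1$, and $\operatorname{opt}_K(A)$ is arbitrarily close to $1-K^2/d^2$. The weights $X=(k/d)I$ and $Y=(k/d)I$ give $\Phi=1-k/d$ for both values of $\lambda$. No rounding of (3.2) can therefore guarantee a factor below
$$\frac{1-K^2/d^2}{1-k/d}.$$
For $K=k$ and $d=k+1$, this equals $\rho_0$. For fixed $\theta=k/K<1$, let $k\to\infty$ and $K/d\to\tau$, with $\tau$ as in the proof of Lemma 3.3. The ratio then tends to $1+\tau^2=\rho_1$.

## 5. Related work.

The format (1.1) was introduced for graphs by Savas and Dhillon [17]. In [18] they extended it to rectangular matrices and to dense blocks off the diagonal. They also bound the error in the spectral norm, which we do not treat.

The closest relative error result is that of Amsel et al. [1], who prove the factor 2 for formats with shared block diagonal bases and use it in their study of hierarchically semiseparable matrices. Their argument parallels the quasi-optimality proof for the higher-order SVD [4]. Fahrbach and Ghadiri [5] showed that the latter bound is tight, and Example 1.1 is a construction in the same spirit. The algorithms in [1, 15] also work when $A$ is accessible only through matrix-vector products, whereas ours read its entries.

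Several of our tools are borrowed. For $\lambda=1$, Lemma 3.1 is the variational description of the parallel sum of Anderson and Duffin [2], applied to left multiplication by $X$ and right multiplication by $Y$. The resulting concavity belongs to the theory developed by Ando [3]. Kümmerle and Sigl [12] used a harmonic mean of row and column weights in low rank recovery.

Averaging best responses to an online learner is due to Freund and Schapire [7], and the gradient estimate is due to Zinkevich [21]. Lemma 3.5 follows [8, 16], and sketching one side after the other is familiar from tensor approximation [20]. The comparison between a product of weights and a mean of weights in Lemma 3.3 resembles the rounding of linear programs for constraint satisfaction in [19]. The cancellation in Lemma 4.1 is Lindsey's bound for Hadamard matrices, and the hardness of the underlying games comes from [9, 10, 13].

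To our knowledge, the new elements are the use of (3.2) as a relaxation of clustered approximation, its rounding with the sharp constants $\rho_0$ and $\rho_1$, and the lower bounds of Theorem 4.3.

## 6. Conclusions.

For a given partition, choosing the cluster bases jointly brings the squared Frobenius error within a factor $(1+\eta)\rho$ of the optimum. With oversampling, $\rho-1$ decays like $(k/K)^2$, and this exponent cannot be improved in polynomial time unless P = NP. Without oversampling, $\rho=2-1/(k+1)$. For fixed $k$ and $\eta$, the randomized algorithm has a cost that is linear in the numbers of nonzeros, rows, columns, and blocks.

We have not determined whether the logarithmic factor in Theorem 4.3(ii) can be removed, or the best attainable factor for a fixed $k$ when $K=k$. The iteration count in Algorithm 1 is a worst case estimate, and we have not studied the algorithms numerically or in floating point arithmetic.
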